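\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\title{\LARGE\bf How Much Stale Information Must a Linear Distributed Observer Keep? A Trichotomy for Time-Varying Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a noisy discrete-time LTI process watched by sensors whose communication graph is jointly strongly-connected over windows of length $T$. The freshness-indices of Mitra, Richards, Bagchi and Sundaram identify the measurements that could have reached each node, and so define an ideal Kalman estimate for that node. We ask what dimension a linear observer needs in order to keep its error covariance within a constant factor of the ideal one, on every graph sequence. For a fixed, jointly observable model with nondegenerate Gaussian noise, and a sufficiently large factor, there are three possibilities: (i) the dimension of the state suffices, (ii) the least dimension is of order $\log\log T$, or (iii) it is of order $\log T$. The lower bounds assume that some node has no sensor, and they allow unlimited exchange of information about the graphs. Rank tests on the unit-circle modes decide the case, and all three cases occur with three nodes and at most four states. In the last two cases we also find the trade-off between dimension and accuracy, up to constants.
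\end{abstract}

\section{Introduction}
The Kalman filter compresses the past of a sensor into $n$ numbers, where $n$ is the dimension of the state, and each estimate makes its predecessors obsolete. With one sensor this remains true over an unreliable network: relays lose nothing by keeping only the latest estimate \cite{gupta}. Mitra, Richards, Bagchi and Sundaram \cite{mrbs,mrbs2} carried the principle over to many sensors. Their nodes attach a freshness-index to each part of the state and overwrite older information with newer. The resulting observer has dimension $n$, and without noise it converges in finite time over any jointly strongly-connected sequence of graphs.

In the presence of noise, the indices have a second use. They list the measurements that a node would hold if everything were forwarded, and hence they determine the best estimate that any protocol could give it. This suggests a question. Can a node discard stale information and still come within a constant factor of that estimate? If not, how much must it keep?

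The closest earlier work concerns exact optimality. The ideal estimate can be computed by buffering measurements \cite{schenato}, which in our setting takes dimension $O(T)$. The storage needed for an optimal update with a late measurement is studied in \cite{zhang}. Chiuso and Schenato \cite{chiuso} show, for stable plants and random packet loss, that several sensors cannot in general attain the ideal error with limited bandwidth. Age and memory are compared for correlated Wiener processes in \cite{wiener}. To our knowledge, none of these works determines the dimension needed for a constant factor.

Our \textbf{contribution} is to determine this dimension for linear observers, as a function of $T$ and of a sufficiently large factor $\kappa$ (Theorem \ref{thm:main}). The answer depends on how the observable subspaces of the sensors overlap inside Jordan blocks on the unit circle. For a fixed factor it is at most $n$, of order $\log\log T$, or of order $\log T$; the lower bounds require one node without a sensor. The cases are separated by two notions from the theory of abelian groups, the pure subgroups of Pr\"ufer and the neat subgroups of Honda \cite{fuchs}.

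The algorithm, given in Section \ref{sec:algo}, runs a local observer at each sensor, as in \cite{wang}. It applies the triangular decomposition of \cite{ms} with the sensors sorted by freshness, and handles the coupling between blocks by sums that start at shared checkpoints. Geometrically spaced checkpoints are familiar from data streams \cite{datar}; we show that neatness permits doubly exponential spacing. The lower bounds in Section \ref{sec:main} rest on the fact that an isolated sensor does not know how old the other sensors' data will be when its own are used. It must therefore prepare for every time scale.

\section{Problem Formulation and Background}
The process and the measurements of the nodes $i\in\mathcal V=\{1,\dots,N\}$ are
\begin{equation}
x[k]=Ax[k-1]+w[k],\qquad y_i[k]=C_ix[k]+v_i[k],\qquad k\ge0,
\label{eq:model}
\end{equation}
where $x[k]\in\mathbb R^n$. All signals vanish at negative times, and the noises are independent standard Gaussian vectors.\footnote{Other fixed positive definite covariances change all error covariances below by bounded factors, and so affect only the constants.} Let $C$ be the matrix obtained by stacking the $C_i$. We assume that $(A,C)$ is observable. At time $k$, node $i$ hears its in-neighbors $\mathcal N_i[k]$ in a directed graph $\mathcal G[k]$. The graph sequence is deterministic and is not known to the designer. As in \cite{mrbs}, we impose the following.

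\begin{assumption}\label{as:T}
For each integer $q\ge0$, the union of the graphs $\mathcal G[k]$ with $qT\le k<(q+1)T$ is strongly-connected.
\end{assumption}

The \emph{view} of node $i$ at time $0$ is its label. Its view at time $k+1$ consists of the time-$k$ views of itself and of the nodes in $\mathcal N_i[k]$. Thus the view holds everything that the node could have learned about the graphs. A \emph{linear observer of dimension $d\ge1$} has states $\xi_i[k]\in\mathbb R^d$, with $\xi_i[0]=0$ and
\begin{equation}
\xi_i[k+1]=\sum_{l\in\mathcal N_i[k]\cup\{i\}}G_{il}[k]\xi_l[k]+L_i[k]y_i[k],\qquad \hat x_i[k]=H_i[k]\xi_i[k].
\label{eq:obs}
\end{equation}
The matrices $G_{il}[k]$, $L_i[k]$ and $H_i[k+1]$ are arbitrary functions of the view of node $i$ at time $k+1$. Clocks, counters and covariance matrices are therefore free of charge, and $d$ counts only the numbers that depend on measurements. Let $P_i[k]$ be the covariance of $x[k]-\hat x_i[k]$.

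The freshness-indices start at zero and evolve as
\begin{equation}
\tau^{(j)}_j[k]=0,\qquad \tau^{(j)}_i[k+1]=1+\min_{l\in\mathcal N_i[k]\cup\{i\}}\tau^{(j)}_l[k]\quad(i\ne j).
\label{eq:tau}
\end{equation}
These are the indices of \cite{mrbs}, with the value $k$ in place of the symbol for ``never heard.'' They never exceed $k$, and under Assumption \ref{as:T} they never exceed $2(N-1)T$ \cite[Lemma 5]{mrbs}. The measurement $y_j[t]$ can reach node $i$ by time $k$ exactly when $t<k-\tau_i^{(j)}[k]$. Let $P_i^\star[k]$ be the conditional covariance of $x[k]$ given all such measurements. No protocol, linear or not, can improve on it. We call an observer \emph{$\kappa$-optimal} if
\[
P_i[k]\preceq\kappa P_i^\star[k]
\]
for all $i$, all $k$, and all graph sequences satisfying Assumption \ref{as:T}. Our \textbf{objective} is to find the least dimension $d(T,\kappa)$ of a $\kappa$-optimal linear observer. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $(A,C_1,\dots,C_N)$.

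We work with subspaces of row vectors, on which $A$ acts from the right. Let $O_j$ be the row space of the observability matrix of $(A,C_j)$, and let $V_S=\sum_{j\in S}O_j$ for $S\subseteq\mathcal V$. These subspaces are invariant. Every invariant subspace $O$, including $M=\mathbb R^{1\times n}$, splits as $O^-\oplus O^0\oplus O^+$ according to the eigenvalues inside, on, and outside the unit circle. Define the real matrix
\[
D=\prod_{\lambda}(A-\lambda I),
\]
where $\lambda$ runs over the distinct eigenvalues of modulus one, and an empty product is $I$. It is nilpotent on $M^0$ and invertible on $M^\pm$. For $p\ge1$, consider the condition
\begin{equation}
V_S\cap(O_lD^p)=(V_S\cap O_l)D^p\qquad\text{for all }S\subseteq\mathcal V,\ l\in\mathcal V.
\tag{$\mathrm R_p$}
\end{equation}
The right side always lies in the left, so this is a rank test. The model is \emph{pure} if $(\mathrm R_p)$ holds for every $p$, and \emph{neat} if $(\mathrm R_1)$ holds. Only the unit-circle modes can violate $(\mathrm R_p)$, and only for $p<n$. The next lemma adapts standard facts about pure and neat subgroups \cite{fuchs}.

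\begin{lemma}\label{lem:comp}
Fix a node $l$, and write $K_S=V_S\cap O_l$.
\begin{enumerate}
\item[(i)] Suppose the model is pure and $S\subseteq S'$. Every invariant complement $W$ of $K_S^0$ in $O_l^0$ contains an invariant complement of $K_{S'}^0$ in $O_l^0$.
\item[(ii)] Suppose the model is neat. Then $K_S^0$ has a complement $W$ in $O_l^0$ such that
\begin{equation}
z\in W,\ \ zD\in K_S\quad\Longrightarrow\quad zD=0,\ \ zA\in W.
\label{eq:neat}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The quotient $O_l^0/K_{S'}^0$ is a direct sum of cyclic subspaces, each with minimal polynomial $f^p$ for some irreducible real $f$. Lift a generator of one of them to a vector $z$ in the $f$-primary part of $O_l$. Then $zD^p\in K_{S'}$, so purity gives $z'\in K_{S'}$ with $z'D^p=zD^p$. We may take $z'$ in the same primary part. Thus $z-z'$ is a lift annihilated by $f(A)^p$, and these lifts generate an invariant complement of $K_{S'}^0$. Since also $K_{S'}^0=K_S^0\oplus(K_{S'}^0\cap W)$, some projection of $O_l^0$ onto $K_{S'}^0\cap W$ commutes with $A$. Its kernel within $W$ is the required complement.

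(ii) The matrix $A$ acts semisimply on $Z=\{z:zD=0\}$. Hence $K_S\cap Z$ has an invariant complement $U$ in $O_l\cap Z$. Extend $U$ to a complement $W$ of $K_S^0$ in $O_l^0$. If $z\in W$ and $zD\in K_S$, neatness gives $z'\in K_S$ with $z-z'\in Z$. Therefore $z\in(K_S+U)\cap W=U$, which proves \eqref{eq:neat}.
\end{proof}

\section{Illustrative Example}
\label{sec:ex}
Consider a double integrator. Node 1 measures velocity, node 2 measures position, and node 3 has no sensor. Node 3 hears node 2 at time $k-m$ and node 1 at time $k-1$, and no other link is active. Extrapolating the estimate of node 2 gives a position error with variance of order $m^3$. Adding up the last $m$ velocity readings reduces this to order $m$. Unfortunately, node 1 does not know $m$.

Suppose that both sensors have been summing their estimates of the velocity since an agreed time $k-\sigma$, where $\sigma\ge m$. Node 3 can subtract one sum from the other. The true velocities on the common stretch cancel, but the noises do not, and they contribute a variance of order $\sigma$. We thus want a checkpoint with $\sigma\lesssim m$ for every $m$. Periods $1,2,4,\dots$ provide one, using about $\log T$ sums.

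Now take a triple integrator, and let the velocity sensor have a random-walk bias that node 2 also measures. The drift of the bias raises the ideal variance to order $m^3$. A sum of readings is still useful, but $\sigma$ may now be as large as $m^3$. This suggests periods $2,2^3,2^9,\dots$, of which there are about $\log\log T$.

The rank tests distinguish these situations. Let $e_1,e_2,e_3,e_b$ be the rows that select position, velocity, acceleration and bias. Here $D=A-I$ sends each row of the integrator chain to the next, and annihilates the last one and $e_b$. In each model below $O_2=M$ and $O_3=0$, so the only test is whether $O_1\cap MD^p=O_1D^p$.
\begin{center}
\begin{tabular}{llll}
\hline
Model & $O_1$ & Failure of the test & Class\\
\hline
Double integrator with bias & $\spn(e_2+e_b)$ & none & pure\\
Triple integrator with bias & $\spn(e_2+e_b,e_3)$ & $e_3$, only at $p=2$ & neat, not pure\\
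Double integrator, no bias & $\spn(e_2)$ & $e_2$, at $p=1$ & not neat\\
\hline
\end{tabular}
\end{center}
We next extend the use of checkpoints to all models.

\section{Algorithm}
\label{sec:algo}
Fix $\Lambda\ge2$. Put $\gamma=1+1/n$ if the model is neat, and $\gamma=1$ otherwise. Define periods by
\[
\Theta_0=1,\qquad \Theta_{\ell+1}=\lceil\Lambda\Theta_\ell^\gamma\rceil,
\]
stopping at the first $L$ with $\Theta_L\ge2NT$. A \emph{checkpoint at time $k$} is a nonnegative multiple of some $\Theta_\ell$ that lies in $(k-2\Theta_\ell,k]$. There are at most $2(L+1)$ of them.

\begin{itemize}
\item \underline{\textbf{Local Observers:}} Node $j$ runs a deadbeat Luenberger observer of dimension $\dim O_j$ for its observable part, starting from zero. Its output $\eta_j[t]\in\mathbb R^n$ depends on $y_j$ before time $t$, and satisfies $c\eta_j[t]=cx[t]+c\varepsilon_j[t]$ for all $c\in O_j$. Here $\varepsilon_j[t]$ is a fixed linear function of the noises at times $t-n,\dots,t$. Hence, for any deterministic rows $a_t$,
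\begin{equation}
\Var\Big(\sum_ta_t\varepsilon_j[t]\Big)\lesssim\sum_t\|a_t\|^2.
\label{eq:l2}
\end{equation}

\item \underline{\textbf{Packets:}} The packet of sensor $j$ at time $k$ contains the state of its local observer and, for each checkpoint $b$, the $n^3$ entries of
\begin{equation}
\sum_{t=b}^{k-1}A^{k-1-t}\otimes\eta_j[t].
\label{eq:sum}
\end{equation}
Such a sum starts at zero. It is updated by multiplying by $A\otimes I$ and adding $I\otimes\eta_j[k]$. Every other node keeps one packet of sensor $j$, which it copies from a node attaining the minimum in \eqref{eq:tau}.

\item \underline{\textbf{Decomposition:}} To form its estimate at time $k$, node $i$ sorts the sensors by freshness-index, breaking ties by label. We renumber them so that the indices are $\tau_1\le\dots\le\tau_N$, and write $t_r=k-\tau_r$ and $V_r=O_1+\dots+O_r$, with $V_0=0$. The packet of sensor $r$ dates from time $t_r$.

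Let $W_r^0$ and $W_r^+$ be complements of $V_{r-1}\cap O_r^0$ in $O_r^0$ and of $V_{r-1}\cap O_r^+$ in $O_r^+$, fixed in advance for each ordering. For a neat model, choose $W_r^0$ to satisfy \eqref{eq:neat}. Observability gives
\[
M=M^-\oplus\bigoplus_rW_r^0\oplus\bigoplus_rW_r^+.
\]
Let $\Pi_r$ and $\Pi_r^+$ be the associated projections onto $W_r^0$ and $W_r^+$. The sum $\Pi=\sum_r\Pi_r$ is the spectral projection onto $M^0$. Since $V_j$ is invariant, $\Pi_jA\Pi_r=0$ for $j<r$. Define
\[
B_{rj}=\Pi_rA\Pi_j\quad(j<r),\qquad B_{rr}=-\sum_{j<r}B_{rj}=\Pi_rA\Pi_r-\Pi_rA.
\]
For every $j\le r$, the rows of $B_{rj}$ lie in $O_j$.

\item \underline{\textbf{Fusion:}} For each $r$, take the least $\ell$ with $\Theta_\ell>\tau_r$. Let $k-\sigma_r$ be the largest multiple of $\Theta_\ell$ not exceeding $t_r$. Then $\tau_r\le\sigma_r<2\Theta_\ell$, so $k-\sigma_r$ is a checkpoint at each time $t_j$ with $j\le r$. The node outputs $\hat x_i[k]=\hat x^0+\hat x^+$. The first term is
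\begin{equation}
\hat x^0=\sum_rA^{\tau_r}\Pi_r\eta_r[t_r]+\sum_r\sum_{j\le r}\sum_{s=\tau_j}^{\sigma_r-1}A^sB_{rj}\eta_j[k-1-s].
\label{eq:x0}
\end{equation}
Each innermost sum is a linear function of one of the sums \eqref{eq:sum} in the packet of sensor $j$. The second term is defined by requiring, for every row $c$,
\begin{equation}
c\hat x^+=\sum_rc_r\eta_r[t_r],\qquad c_r=\Big(cA^{\tau_r}-\sum_{q>r}c_qA^{\tau_r-\tau_q}\Big)\Pi_r^+\quad(r=N,\dots,1).
\label{eq:xplus}
\end{equation}
Negative powers refer to the restriction of $A$ to $M^+$. The stable modes are estimated by zero.

\item \underline{\textbf{Variant for Pure Models:}} No sums are stored, and the second term of \eqref{eq:x0} is dropped. A packet of sensor $j$ carries its own subspaces $W^0$ and $W^+$, initially $O_j^0$ and $O_j^+$. It holds only the values $c\eta_j$ for $c$ in a basis of $W^0\oplus W^+$. Whenever a node copies or retains the packet, it finds the set $S'$ of sensors that now precede $j$ in its ordering. It then shrinks the two subspaces to complements of $V_{S'}\cap O_j^0$ and $V_{S'}\cap O_j^+$, keeping $W^0$ invariant. The choice is a fixed function of the old subspaces and $S'$. The resulting subspaces are used in the decomposition.
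\end{itemize}

In words, sensor $r$ supplies the part of the state that no fresher sensor observes. The influence of the fresher parts on it is visible both to sensor $r$ and, jointly, to the fresher sensors. Formula \eqref{eq:x0} adds the account given by the fresher sensors and subtracts the one given by sensor $r$, both starting from the same checkpoint.

\section{Main Result and Analysis}
\label{sec:main}

\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:model} with $(A,C)$ observable. There is a constant $\kappa_0\ge2$, depending only on the model, such that the following hold for all $T\ge1$ and $\kappa\ge\kappa_0$.
\begin{enumerate}
\item[(i)] If the model is pure, then $d(T,\kappa)\le n$. Indeed, one observer of dimension $n$ achieves $P_i[k]\preceq\kappa_0P_i^\star[k]$ on every graph sequence, with no connectivity assumption.
\item[(ii)] If the model is neat but not pure, and $C_i=0$ for some node $i$, then
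\[
d(T,\kappa)\asymp\ln\Big(2+\frac{\ln T}{\ln\kappa}\Big).
\]
\item[(iii)] If the model is not neat, and $C_i=0$ for some node $i$, then
\[
d(T,\kappa)\asymp1+\frac{\ln T}{\ln\kappa}.
\]
\end{enumerate}
The upper bounds in (ii) and (iii) also hold when every node has a sensor.
\end{theorem}

The proof has three steps. Lemmas \ref{lem:floor}--\ref{lem:error} compare both $P_i^\star[k]$ and the error of the algorithm with one explicit quadratic form. Lemma \ref{lem:filter} turns an accurate observer for a model that is not pure into a filter that can approximately sum its input over windows of any length. Lemmas \ref{lem:log} and \ref{lem:loglog} bound the dimension of such a filter from below.

Fix $i$ and $k$, and sort the sensors as above. Let $V(s)$ be the sum of the $O_j$ with $\tau_j<s$, and define
\[
\Phi(c)=\sum_{s=0}^k\dist\big(cA^s,V(s)\big)^2.
\]
We have $V(0)=0$, and $V(s)\subseteq V_{r-1}$ for $s\le\tau_r$. Consequently,
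\begin{equation}
\|c\|^2\le\Phi(c),\qquad \sum_{s=0}^{\tau_r}\dist(cA^s,V_{r-1})^2\le\Phi(c).
\label{eq:phi}
\end{equation}

\begin{lemma}\label{lem:floor}
For every row $c$, we have $cP_i^\star[k]c^\top\ge\Phi(c)$.
\end{lemma}
\begin{proof}
The noise $w[k-s]$ affects the available measurements of sensor $j$ only if $\tau_j<s$, and then only through rows of $O_j$. Its orthogonal projection onto the common kernel of the rows in $V(s)$ therefore affects none of them. These projections, for $0\le s\le k$, are independent of each other and of all remaining noise. They contribute the variance $\Phi(c)$ to $cx[k]=\sum_scA^sw[k-s]$.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $V$ be one of the spaces $V_S$. For $c\in M^0$ and $m\ge1$, put $\Psi(c,m)=\sum_{s=0}^{m-1}\dist(cA^s,V)^2$. Then, for $m'\ge m$,
\[
\Psi(c,m')\lesssim(m'/m)^{2n}\Psi(c,m),\qquad \Psi(cD,m)\lesssim m^{-2}\Psi(c,m).
\]
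\end{lemma}
\begin{proof}
Since $cD^n=0$, both claims follow from
\begin{equation}
\Psi(c,m)\asymp\sum_{p=0}^{n-1}m^{2p+1}\dist(cD^p,V)^2.
\label{eq:growth}
\end{equation}
To prove this, let $z$ be the class of $c$ in the complexified quotient $M/V$, with generalized eigencomponents $z_\lambda$. Then
\[
zA^s=\sum_{\lambda}\sum_{p<n}\lambda^{s-p}\binom sp z_\lambda(A-\lambda I)^p.
\]
Consider the Gram matrix of the sequences $m^{-p-1/2}\lambda^s\binom sp$, $0\le s<m$, as $m\to\infty$. Entries with different $\lambda$ tend to zero, by summation by parts. The block for each $\lambda$ tends to the Gram matrix of the functions $t^p/p!$ on $[0,1]$. The limit is positive definite, so for large $m$,
\[
\Psi(c,m)\asymp\sum_{\lambda,p}m^{2p+1}\|z_\lambda(A-\lambda I)^p\|^2.
\]
On the $\lambda$-component, $D$ is $A-\lambda I$ times an invertible polynomial in $A$, which gives \eqref{eq:growth}. For bounded $m$, both sides of \eqref{eq:growth} are of order $\|z\|^2$.
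\end{proof}

In the next two lemmas, the complements are drawn from a finite family determined by the model, so that the constants are uniform.

\begin{lemma}\label{lem:coupling}
For all rows $z$ and all $j\le r$,
\[
\|z\Pi_r\|+\|z\Pi_r^+\|+\|zB_{rj}\|\lesssim\dist(z,V_{r-1}).
\]
If all the spaces $W_q^0$ satisfy \eqref{eq:neat}, then $\|zB_{rj}\|\lesssim\dist(zD,V_{r-1})$. If they are all invariant, then $B_{rj}=0$.
\end{lemma}
\begin{proof}
In finite dimensions, one seminorm is bounded by a multiple of another as soon as it vanishes on the kernel of the other. The first claim follows because $\Pi_r$ and $\Pi_r^+$ annihilate $V_{r-1}$.

For the second, suppose $zD\in V_{r-1}$, and put $z_q=z\Pi_q$. Then $\sum_qz_qD=zD\Pi\in V_{r-1}$. Let $q\ge r$, and suppose $z_{q'}D=0$ for all $q'>q$. Then $z_qD\in V_{q-1}\cap O_q$, so \eqref{eq:neat} gives $z_qD=0$ and $z_qA\in W_q^0$. Descending from $q=N$, we obtain $z_rA\in W_r^0$. Hence $zB_{rj}=0$ for $j<r$, and therefore for $j=r$. The last claim follows from the definition of $B_{rj}$.
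\end{proof}

\begin{lemma}\label{lem:error}
Choose any integers $\sigma_r\in[\tau_r,k]$, and put $\rho_r=(\sigma_r+1)/(\tau_r+1)$. The error covariance $P$ of the estimate \eqref{eq:x0}--\eqref{eq:xplus} satisfies $cPc^\top\lesssim(1+\Delta)\Phi(c)$, where
\[
\Delta=\begin{cases}
\max_r\rho_r^{2n}&\text{in general},\\
\max_r\rho_r^{2n}(\tau_r+1)^{-2}&\text{if all }W_r^0\text{ satisfy \eqref{eq:neat}},\\
0&\text{if all }W_r^0\text{ are invariant}.
\end{cases}
\]
In particular, $cP_i^\star[k]c^\top\asymp\Phi(c)$.
\end{lemma}
\begin{proof}
Write $c=c^-+c^0+c^+$. The stable part has $\Var(c^-x[k])\lesssim\|c\|^2\le\Phi(c)$.

For the unstable part, put $h_r=c^+-\sum_{q>r}c_qA^{-\tau_q}$, so that $c_r=h_rA^{\tau_r}\Pi_r^+$. If $h_r\in V_r^+$, then $h_rA^{\tau_r}-c_r\in V_{r-1}^+$, and so $h_{r-1}\in V_{r-1}^+$. Starting from $r=N$, we find $h_0=0$, that is, $c^+=\sum_rc_rA^{-\tau_r}$. It follows that
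\[
c^+x[k]-c\hat x^+=\sum_r\Big(\sum_{s=1}^{\tau_r}c_rA^{-s}w[t_r+s]-c_r\varepsilon_r[t_r]\Big).
\]
The negative powers of $A$ decay geometrically on $M^+$, so the variance is $\lesssim\sum_r\|c_r\|^2$. For the same reason, $\|c_r\|\lesssim\|cA^{\tau_r}\Pi_r^+\|+\sum_{q>r}\|c_q\|$. Lemma \ref{lem:coupling} and \eqref{eq:phi} now give $\sum_r\|c_r\|^2\lesssim\Phi(c)$.

For the unit-circle part, telescoping gives
\[
\Pi_rx[k]-A^{\tau_r}\Pi_rx[t_r]=\sum_{s=0}^{\tau_r-1}A^s\big(\Pi_rw[k-s]+(\Pi_rA-A\Pi_r)x[k-1-s]\big).
\]
Fix $s$, and let $\Gamma=\sum_{r:\tau_r>s}\Pi_r$. Since $\Pi$ commutes with $A$ and $(\Pi-\Gamma)A\Gamma=0$,
\[
\Gamma A-A\Gamma=\Gamma A(\Pi-\Gamma)=\sum_{j,r:\ \tau_j\le s<\tau_r}B_{rj}.
\]
Sum the telescoping identity over $r$. Because $\sum_{j\le r}B_{rj}=0$, we may append the terms with $\tau_r\le s<\sigma_r$. This yields
\[
\Pi x[k]=\sum_rA^{\tau_r}\Pi_rx[t_r]+\sum_r\sum_{j\le r}\sum_{s=\tau_j}^{\sigma_r-1}A^sB_{rj}x[k-1-s]+\sum_r\sum_{s<\tau_r}A^s\Pi_rw[k-s].
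\]
Subtract \eqref{eq:x0}. The rows of $\Pi_j$ and $B_{rj}$ lie in $O_j$, so only terms in $w$ and the $\varepsilon_j$ remain. By \eqref{eq:l2},
\[
\Var(c^0x[k]-c\hat x^0)\lesssim\sum_r\sum_{s\le\tau_r}\|cA^s\Pi_r\|^2+\sum_r\sum_{j\le r}\sum_{s\le\sigma_r}\|c^0A^sB_{rj}\|^2.
\]
The first term is $\lesssim\Phi(c)$ by Lemma \ref{lem:coupling} and \eqref{eq:phi}. In the second, fix $r$ and $j$, and take $V=V_{r-1}$. In the three cases of the statement, Lemma \ref{lem:coupling} bounds the sum over $s$ by a multiple of $\Psi(c^0,\sigma_r+1)$, by a multiple of $\Psi(c^0D,\sigma_r+1)$, and by zero. By Lemma \ref{lem:growth}, each bound is $\lesssim\Delta\Psi(c^0,\tau_r+1)$. Finally, $\Psi(c^0,\tau_r+1)\lesssim\Phi(c)$ by \eqref{eq:phi}, since $\Pi$ preserves $V_{r-1}$.

For the last assertion, take $\sigma_r=\tau_r$. The estimate uses only available measurements, so $P_i^\star[k]\preceq P$. Lemma \ref{lem:floor} gives the reverse bound.
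\end{proof}

We turn to the lower bounds. Write $(\nabla f)(s)=f(s)-f(s-1)$, and use the $\ell^2$ norm for sequences. Given $p$, let $\omega_h$ be the probability mass function of a sum of $p+1$ independent variables, each uniform on $\{h+1,\dots,2h\}$. It is supported on $[(p+1)(h+1),\,2(p+1)h]$. The uniform mass function has $\ell^2$ norm $h^{-1/2}$, and its difference has $\ell^1$ norm $2/h$. Young's inequality therefore gives
\begin{equation}
\|\omega_h\|^2\le h^{-1},\qquad\|\nabla^p\omega_h\|^2\le4^ph^{-2p-1}.
\label{eq:omega}
\end{equation}

\begin{lemma}\label{lem:filter}
Suppose that $(\mathrm R_p)$ fails, that $C_{i_0}=0$, and that some linear observer of dimension $d$ is $\kappa$-optimal, with $\kappa\ge2$. Then there is a complex linear time-varying filter, with scalar input $\iota$ and state $\chi$ of dimension at most $d'=Nd+3n$, with the following properties. The state $\chi[k]$ is linear in $\chi[k-1]$ and $\iota[k]$, and $\chi[-1]=0$. For all $2\le m\le k<T$, some linear function of $\chi[k]$ equals $\sum_{s=0}^k\psi_{k,m}(s)\iota[k-s]$, where
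\begin{align}
\|\psi_{k,m}\|^2&\lesssim\kappa m^{2p-1},\label{eq:a}\\
\Big|\sum_s\omega_h(s)\psi_{k,m}(s)-1\Big|^2&\lesssim\kappa m^{2p-1}h^{-2p-1}\qquad\text{whenever }2(p+1)h\le m.\label{eq:b}
\end{align}
\end{lemma}
\begin{proof}
\emph{Choice of a direction.} Let $(\mathrm R_p)$ fail for $S$ and $l$, and put $K=V_S\cap O_l$. Then $l\notin S$ and $l\ne i_0$, and we may assume $i_0\notin S$. Complexify all subspaces. The covariance inequalities extend to complex rows by taking real and imaginary parts.

The failure occurs in the generalized eigenspace of some $\lambda$ with $|\lambda|=1$. There, $D$ is an invertible polynomial multiple of $J=\lambda^{-1}A-I$. So this eigenspace contains a row $c\in O_l$ with
\[
cJ^p\in K,\qquad cJ^p\notin KJ^p.
\]
Moreover, $cJ^p\notin KJ^p+\spn\{cJ^q:q>p\}$. Otherwise $cJ^p(I-Jf(J))\in KJ^p$ for some polynomial $f$, and multiplying by $\sum_{q<n}(Jf(J))^q$ would give $cJ^p\in KJ^p$. We can thus fix a column vector $\varphi$ with
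\begin{equation}
KJ^p\varphi=0,\qquad cJ^p\varphi=1,\qquad cJ^q\varphi=0\quad(q>p).
\label{eq:varphi}
\end{equation}

\emph{The graphs.} Given $k$ and $m$, activate the edge $l\to i_0$ at time $k-m$, and the edges from $S$ to $i_0$ at time $k-1$. Use no other edge before time $k$, and use the complete graph from time $k$ on. Since $k<T$, Assumption \ref{as:T} holds.

For node $i_0$ at time $k$, we have $V(s)\supseteq V_S$ for $s\ge2$, and $V(s)\supseteq O_l$ for $s>m$. Also $cA^s=\lambda^s\sum_q\binom sq cJ^q$ lies in $O_l$, and its terms with $q\ge p$ lie in $V_S$. Hence $\Phi(c)\lesssim m^{2p-1}$. By Lemma \ref{lem:error}, the error of $c\hat x_{i_0}[k]$ has variance $\lesssim\kappa m^{2p-1}$.

Let $\Xi[t]$ collect the states of the nodes in $S$. These nodes have heard nobody, so up to time $k-1$ the vector $\Xi$ obeys one recursion that does not depend on $k$ or $m$. The estimate $c\hat x_{i_0}[k]$ is the sum of a linear function of $\Xi[k-1]$, a linear function of $y_l$ before time $k-m$, and a linear function of $v_{i_0}$. Write the first of these as
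\[
Y=\sum_{j\in S}\sum_{s=2}^k\theta_j(s)y_j[k-s],\qquad\text{and put}\quad u(s)=\sum_{j\in S}\theta_j(s)C_j.
\]
The coefficient $a(s)$ of $w[k-s]$ in $Y$ lies in $V_S$. It satisfies $a(s)=a(s-1)A+u(s)$, where $a$ and $u$ vanish for $s\le1$. Let $g(s)$ be the coefficient of $w[k-s]$ in $cx[k]-c\hat x_{i_0}[k]$. Then
\begin{equation}
g(s)+a(s)\in O_l\quad(0\le s\le k),\qquad g(s)+a(s)=cA^s\quad(0\le s\le m).
\label{eq:ga}
\end{equation}
The coefficient of $v_j[k-s]$ in the same error is $-\theta_j(s)$. Since the noises are independent,
\begin{equation}
\sum_{s=0}^k\big(\|g(s)\|^2+\|u(s)\|^2\big)\lesssim\kappa m^{2p-1}.
\label{eq:budget}
\end{equation}

\emph{The filter.} Drive the plant and the isolated nodes of $S$ by $w[t]=\lambda^t(\nabla^p\iota)[t]\varphi$, with no measurement noise. Take
\[
\chi[k]=\big(\iota[k],\dots,\iota[k-p+1],\ x[k],\ x[k-1],\ \Xi[k-1]\big).
\]
This is a state of dimension at most $d'$, because $p<n$. Put $\alpha(s)=\lambda^{-s}a(s)$. For this input,
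\[
\lambda^{-k}Y=\sum_s\psi(s)\iota[k-s],\qquad\text{where }\psi(s)=(\nabla^p\alpha)(s)\varphi.
\]
We take $\psi_{k,m}=\psi$.

Iterating $\nabla\alpha(s)=\alpha(s-1)J+\lambda^{-s}u(s)$ shows that
\[
|\psi(s)-\alpha(s-p)J^p\varphi|\lesssim\sum_{q<p}\|u(s-q)\|.
\]
On $V_S$, the functional $z\mapsto zJ^p\varphi$ vanishes on $V_S\cap O_l$. Its modulus is therefore $\lesssim\dist(z,O_l)$. By \eqref{eq:ga}, $|\alpha(s)J^p\varphi|\lesssim\|g(s)\|$. Now \eqref{eq:a} follows from \eqref{eq:budget}.

By \eqref{eq:varphi}, $\lambda^{-s}cA^s\varphi$ is a polynomial in $s$ whose $p$-th difference is $1$. Put $\zeta(s)=\lambda^{-s}g(s)\varphi$. The second part of \eqref{eq:ga} gives $\psi(s)=1-\nabla^p\zeta(s)$ for $p\le s\le m$. This range contains the support of $\omega_h$. Summation by parts bounds the left side of \eqref{eq:b} by $\|\zeta\|^2\|\nabla^p\omega_h\|^2$, and \eqref{eq:omega} and \eqref{eq:budget} complete the proof.
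\end{proof}

\begin{lemma}\label{lem:log}
Under the hypotheses of Lemma \ref{lem:filter} with $p=1$, we have $d\gtrsim1+\ln T/\ln\kappa$.
\end{lemma}
\begin{proof}
Since $d\ge1$, we may assume that $T$ is large and $\kappa\le T^{1/4}$. Let $\mu=\lceil\beta\kappa\rceil$ for a large constant $\beta$, and put $h_r=\lceil\sqrt T\rceil\mu^r$. Let $R\ge0$ be the largest integer with $4h_R<T$. Define an $R\times R$ matrix by
\[
X_{rq}=\sum_s\omega_{h_q}(s)\psi_{T-1,4h_r}(s).
\]
The sequences $\psi_{T-1,m}$ all come from linear functions of the same state, so $X$ has rank at most $d'$.

For $q\le r$, \eqref{eq:b} gives $|X_{rq}-1|\lesssim(\kappa T^{-1/2})^{1/2}\le T^{-1/8}$. For $q>r$, \eqref{eq:omega} and \eqref{eq:a} give $|X_{rq}|\lesssim(\kappa\mu^{r-q})^{1/2}$. Let $X_0$ be the lower triangular matrix of ones. Each absolute row sum of $X-X_0$ is $\lesssim T^{-1/8}\ln T+\beta^{-1/2}$, and so is less than $1/2$ for large $\beta$ and $T$. The absolute row sums of $X_0^{-1}$ are at most $2$. Hence $X$ is invertible, and $d'\ge R$. Since $R+1\gtrsim\ln T/\ln\kappa$ and $d\asymp d'$, the claim follows.
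\end{proof}

For $p\ge2$, the bounds \eqref{eq:a} and \eqref{eq:b} are too weak for this argument, which looks at a single time. We instead follow the filter as it runs. The starting point is that its total recall of past inputs is at most its dimension, as in Jaeger's bound on memory capacity \cite{jaeger}. It must therefore recall some input for a while and then forget it. We show that this input occupies a direction separate from those that persist, and repeat the argument on a shorter interval.

\begin{lemma}\label{lem:loglog}
Under the hypotheses of Lemma \ref{lem:filter}, we have $d\gtrsim\ln(2+\ln T/\ln\kappa)$.
\end{lemma}
\begin{proof}
Each linear function of $\chi[k]$ has the form $\sum_{t\le k}f(t)\iota[t]$. Let $F_k\subseteq\mathbb C^T$ be the space of these sequences $f$, extended by zero. Let $Q_k$ be the orthogonal projection onto $F_k$; its rank is at most $d'$.

For $t\le k$, the state $\chi[k]$ depends on the inputs up to time $t$ only through $\chi[t]$. So the restriction of any $f\in F_k$ to $[0,t]$ lies in $F_t$. If $z$ is supported on $[0,t]$, it follows that $z-Q_tz$ is orthogonal to $F_k$. Thus
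\begin{equation}
Q_kQ_tz=Q_kz\qquad\text{for }t\le k\text{ and }z\text{ supported on }[0,t].
\label{eq:cocycle}
\end{equation}
Let $\Omega_j(a,b)$ be the product of the $j$ largest singular values of $Q_bQ_a$, with $\Omega_0=1$. It is the largest factor by which this map multiplies $j$-dimensional volumes. For $a\le t\le b$, \eqref{eq:cocycle} gives $Q_bQ_a=(Q_bQ_t)(Q_tQ_a)$, and hence
\begin{equation}
\Omega_j(a,b)\le\Omega_j(a,t)\,\Omega_j(t,b).
\label{eq:submult}
\end{equation}

Put $h_0=\lceil\beta\kappa d'\rceil$ for a large constant $\beta$. Let $h\ge h_0$ and $m=2(p+1)h\le k<T$. By \eqref{eq:b}, $|\psi_{k,m}(s)|\ge1/2$ for some $s\in(h,m]$. By \eqref{eq:a}, $\|\psi_{k,m}\|\le h^p/2$. Writing $\delta_t$ for the unit impulse at time $t$, we conclude that
\begin{equation}
\|Q_k\delta_t\|\ge h^{-p}\qquad\text{for some }t\in[k-m,k-h).
\label{eq:recall}
\end{equation}

\emph{Claim.} Let $h\ge h_0$ be a perfect square. Suppose $[a,b]\subseteq[0,T-1]$, $b-a\ge h^{2p+2}$, and $\Omega_j(a,b)\ge1/2$. Then $\Omega_{j+1}\ge1/2$ on some subinterval of length at least $\sqrt h$.

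To prove the claim, apply \eqref{eq:recall} at the times $a+m,a+2m,\dots$ up to $b$. This produces at least $16d'h^{2p}$ distinct times $t$. Since $\sum_t\|Q_b\delta_t\|^2\le d'$, one of the resulting pairs $(t,k)$ satisfies
\[
a\le t<k\le b,\qquad k-t>h,\qquad\|Q_k\delta_t\|\ge h^{-p},\qquad\|Q_b\delta_t\|\le h^{-p}/4.
\]
Let $z_1,\dots,z_j\in F_a$ be leading orthonormal right singular vectors of $Q_bQ_a$, and let $Z$ be their span. All singular values are at most one, so each of the first $j$ is at least $1/2$. Thus $\|Q_bz\|\ge\|z\|/2$ on $Z$. The contraction $Q_b$ sends $Q_kz_q$ to $Q_bz_q$, so $Q_kz_1,\dots,Q_kz_j$ span a volume of at least $1/2$.

Let $\epsilon=\|Q_k\delta_t-Q_kz\|$ be the distance from $Q_k\delta_t$ to $Q_kZ$, attained at $z\in Z$. Applying $Q_b$ and \eqref{eq:cocycle} gives $\|z\|/2\le\|Q_bz\|\le\epsilon+h^{-p}/4$. Therefore
\[
h^{-p}\le\|Q_k\delta_t\|\le\epsilon+\|z\|\le3\epsilon+h^{-p}/2,
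\]
and $\epsilon\ge h^{-p}/6$. The map $Q_kQ_t$ sends the unit vectors $z_1,\dots,z_j,\delta_t$ to $Q_kz_1,\dots,Q_kz_j,Q_k\delta_t$, which span a volume of at least $\epsilon/2$. Hence $\Omega_{j+1}(t,k)\ge h^{-p}/12$.

Let $\nu=\lceil\log_2(12h^p)\rceil$. For large $\beta$ we have $\nu\le\sqrt h$, so $[t,k]$ splits into $\nu$ consecutive intervals, each of length at least $\sqrt h$. By \eqref{eq:submult}, one of them has $\Omega_{j+1}\ge1/2$. This proves the claim.

Now let $T_j=h_0^{(4p+4)^{d'+1-j}}$ for $0\le j\le d'+1$. If $T>T_0$, we can start from $[0,T-1]$ and apply the claim for $j=0,\dots,d'$, with $h=T_{j+1}^2$. We obtain an interval on which $\Omega_{d'+1}\ge1/2$. This is impossible, because every $Q_k$ has rank at most $d'$. Hence
\[
\ln T\le(4p+4)^{d'+1}\ln h_0\le e^{O(d)}\ln\kappa,
\]
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) We first check that the variant for pure models is well defined. Suppose that at time $k$ node $i$ takes the packet of sensor $j\ne i$ from node $l$, where possibly $l=i$. Then $\tau_i^{(j)}[k+1]=\tau_l^{(j)}[k]+1$, while $\tau_i^{(q)}[k+1]\le\tau_l^{(q)}[k]+1$ for every $q$. So every sensor that preceded $j$ at node $l$ still precedes it at node $i$. The initial subspaces of a packet correspond to the empty set of predecessors, and this set can only grow. Lemma \ref{lem:comp}(i) therefore supplies the new $W^0$. The new $W^+$ is any complement of $V_{S'}\cap W^+$ in $W^+$. The new stored values are linear functions of the old ones.

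Every change of a subspace lowers its dimension and follows a fixed rule, so only finitely many subspaces occur over all graph sequences. They are functions of the view. At time $0$ all values are zero. At later times node $i$ is first in its own ordering, and it stores
\[
\dim O_1+\sum_{r\ge2}(\dim W_r^0+\dim W_r^+)=\dim O_1^-+\dim M^0+\dim M^+\le n
\]
numbers. By Lemma \ref{lem:coupling}, the term dropped from \eqref{eq:x0} is zero. Lemmas \ref{lem:floor} and \ref{lem:error} then bound $P_i[k]$ by a constant multiple of $P_i^\star[k]$. Assumption \ref{as:T} was not used.

(ii), (iii) The period chosen for sensor $r$ satisfies $\Theta_\ell\le2\Lambda(\tau_r+1)^\gamma$, and so $\rho_r\le4\Lambda(\tau_r+1)^{\gamma-1}$. For either value of $\gamma$, Lemma \ref{lem:error} applies with $\Delta\le(4\Lambda)^{2n}$. Together with Lemma \ref{lem:floor}, this gives $P_i[k]\preceq\beta_0\Lambda^{2n}P_i^\star[k]$ for a constant $\beta_0$. Take $\Lambda=\kappa^{1/(4n)}$. The algorithm is then $\kappa$-optimal for $\kappa\ge\max(\beta_0^2,2^{4n})$.

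Its dimension is at most $N(n+2(L+1)n^3)$. If $\gamma=1$, then $\Theta_\ell\ge\Lambda^\ell$, so $L\lesssim1+\ln T/\ln\kappa$. If $\gamma>1$, then $\ln\Theta_\ell\ge\gamma^{\ell-1}\ln\Lambda$ for $\ell\ge1$, so $L\lesssim\ln(2+\ln T/\ln\kappa)$. Lemmas \ref{lem:log} and \ref{lem:loglog} give the matching lower bounds.
\end{proof}

\begin{corollary}[\textbf{Observers of Fixed Dimension}]
Let $(A,C)$ be observable. If the unit-circle eigenvalues of $A$ are semisimple, then dimension $n$ achieves a constant factor on every graph sequence. If the model is not pure and some node has no sensor, then for every $d$ there is $\epsilon>0$ such that, for all large $T$, no linear observer of dimension $d$ is $T^\epsilon$-optimal.
\end{corollary}
\begin{proof}
In the first case, $D$ vanishes on $M^0$ and is invertible on $M^\pm$, so the model is pure. In the second case, Lemma \ref{lem:loglog} with $\kappa=T^\epsilon$ requires $d\gtrsim\ln(2+1/\epsilon)$, which fails for small $\epsilon$.
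\end{proof}

\begin{remark}
Sorting the sensors by freshness matters even for pure models. Suppose two nodes both measure $x[k]=2x[k-1]+w[k]$. The observer of \cite{mrbs}, which was designed for the noise-free problem, makes one of them the source, and the other ignores its own sensor. After $T-1$ silent steps, the error variance of the latter is of order $4^T$, while its ideal variance is bounded.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} is sharp up to constants in $T$ and $\kappa$, for a fixed model. It does not give the best dependence on $n$ or $N$. It also makes no claim about factors below $\kappa_0$, about observers that are nonlinear in the measurements, or about lower bounds when every node has a sensor.
\end{remark}

\section{Conclusion}
We asked how much a linear observer must store to stay within a constant factor of the estimate that its freshness-indices make possible. For pure models, $n$ numbers selected by freshness are enough. For all other models, if some node has no sensor, every fixed dimension loses a power of $T$. For a sufficiently large constant factor, the dimension then needed is of order $\log\log T$ when the model is neat, and of order $\log T$ when it is not. Sums that start at shared checkpoints attain both orders.

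\end{document}
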